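# The Reach of an Adaptive Network in Gaussian Learning-Without-Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far from the truth a dynamic network can lead $n$ honest agents in the Gaussian Learning-Without-Recall model. All priors are centered at the truth with standard deviation $\sigma_0$, all noise is unbiased, and a scheduler decides only who listens to whom. If the network is independent of the noise, the largest attainable error is asymptotic to $\sigma_0\sqrt{2\ln n}$, and no agent's mean square error exceeds $\sigma_0^2$. If the network may react to past signals, the entire population can be moved to distance $(1-\varepsilon)\sigma_0\sqrt{2n}$ with $O(n^2)$ messages in expectation. The constant is optimal, even given unlimited time, and it does not depend on the noise level. When outdegrees are bounded and everyone hears the truth once every $\kappa\ge2$ rounds, the worst-case expected peak error has order $\kappa^{1/4}\sqrt{\ln(1+n/\sqrt\kappa)}$.

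## I. Introduction

Whom we listen to today is often decided by a platform that knows what was said yesterday. Imagine that such a platform cannot write, alter, or preview a message, and that its users are honest and start out with correct opinions. Can it lead them astray just by arranging their conversations? If so, how far, and how quickly? Is a large population safer than a small one?

In noiseless opinion pooling [1], opinions never leave their initial range. We take up these questions in a noisy model due to Wang and Chazelle [2], [3], which builds on the Bayesian-Without-Recall framework of Rahimian and Jadbabaie [4]. Agents broadcast noisy samples of their Gaussian beliefs and treat whatever they hear as fresh evidence. Wang and Chazelle proved that, if everyone hears the truth regularly, beliefs converge to it however the network changes. Their analysis concerns a fixed population in the long run, and it requires the graph sequence to be independent of the learning process. We drop this requirement and determine the worst error as a function of the population size.

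Our main result is that an adaptive network has a sharp *reach* of $\sqrt{2n}$ prior standard deviations. With high probability, it can bring everyone almost that far and no one appreciably further. A network that ignores the signals can get a few outliers to $\sqrt{2\ln n}$ standard deviations, but a typical agent stays within a constant number of them.

Thus a larger crowd is easier to mislead. The intuition is that each inexperienced agent can be exploited once. She listens to the current extremist until a run of luck carries her past him, and then she takes over. At distance $\ell$ from the truth, her prior holds her back, and the best possible advance is about $\sigma_0^2/\ell$ on average. Each agent therefore adds $2\sigma_0^2$ to $\ell^2$. The main difficulty is to show that nothing is gained by reusing agents, interleaving their conversations, or letting them share signals.

**Further background.** Griffiths and Kalish [5] observed that the prior is stationary along a chain of Bayesian learners who sample their posteriors. Chazelle and Wang [6] showed how lengthening the lessons counteracts the pull of the prior. Our variance bound for oblivious networks is an inequality version of this stationarity, valid for all graph sequences.

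Stopping a single sample mean at a favorable moment is the problem of Chow and Robbins [7]. The bias $1/b$ caused by stopping Brownian motion at height $b$ is well known; see [8]. Our potential function is built from a truncation of the integral in Shepp's solution [9] of the continuous Chow–Robbins problem. The new feature here is that the $n$ sample means generate each other's data.

For noisy averaging with decreasing gains, convergence is known under random link failures [10]. Gąsieniec et al. [11] recently proved it for gains driven by local counters under a uniformly random scheduler, and showed that a one-sided update rule turns centered noise into drift. Our agents use a symmetric rule, and the drift comes from the schedule. Mostagir et al. [12] study a principal who manipulates a network by feeding it information, which our scheduler cannot do. We know of no earlier bound on the reach of an adaptive network in the present model.

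**Organization.** Section II presents the model, the results, and a few inequalities about records. Section III treats oblivious networks. Section IV proves matching upper and lower bounds for adaptive ones. Section V measures the protection offered by limited time and by regular access to the truth.

## II. Preliminaries

### A. The Model

The agents are $1,\dots,n$, and an extra agent $0$ holds the truth, which is $0$. At round $t=0,1,\dots$, agent $i>0$ has belief $\mathcal N(x_{t,i},\sigma_{t,i}^2)$, with $x_{0,i}=0$ and $\sigma_{0,i}=\sigma_0>0$. She hears agent $j$ at round $t$ if $(i,j)$ is an edge of the directed graph $G_t$. Self-loops are allowed, though our constructions use none.

A *scheduler* is a rule, possibly randomized, for choosing $G_t$ from the history of the rounds before $t$. It is *oblivious* if the graph sequence is independent of the sampling and the noise. We study the peak errors
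$$X_T=\max_{t\le T}\max_i|x_{t,i}|,\qquad X=\sup_T X_T .$$
Centering the priors loses little. Other initial means would add to $x_{t,i}$ a term that depends only on the past graphs and has size at most $\max_j|x_{0,j}|$.

### B. Information Transfer

At each round, agent $j$ samples her belief and adds independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. As in [2], all her listeners receive the same signal $a_{t,j}$. We call $a_{t,j}-x_{t,j}$ the *noise* of the signal. Signals from agent $0$ are centered Gaussians of any fixed variance in $[0,\sigma^2]$.

Put $p=\sigma^2/\sigma_0^2$. In the proofs we rescale so that $\sigma=1$, and hence $\sigma_0^2=1/p$. The letters $c,C$ denote positive constants that may depend on $p$ and change from line to line.

### C. Updating Beliefs

An agent who has heard the signals $a_1,\dots,a_m$ has *weight* $P=p+m$. By Bayes' rule, her belief has variance $1/P$ and mean
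$$x=\frac{a_1+\dots+a_m}{p+m}. \tag{1}$$
The noise of her own signals has variance $1+1/P$, which lies between $1$ and $\nu:=1+1/p$.

### D. Expressing the Dynamics One Signal at a Time

We split each round into $n+1$ *ticks*, one per speaker. At the tick of $j$, the signal $a_{t,j}$ is drawn from the belief that $j$ held at the start of the round, and her listeners update by (1). This leaves the beliefs at the end of the round unchanged. Let $\mathcal F_k$ consist of the scheduler's coins and the history through tick $k$. The listeners at tick $k+1$ are determined by $\mathcal F_k$.

Let $R_k$ be the largest mean held by any agent up to tick $k$, with $R_0=0$. If $R_k>R_{k-1}$, we credit one agent whose mean equals $R_k$ with a *record*. Its *gain* is $R_k-R_{k-1}$, and its *rank* is the number of signals she has heard. By the symmetry $x\mapsto-x$, upper bounds on $X$ follow from bounds on $R_\infty$.

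Let $S_i(m)$ be the total noise of the first $m$ signals heard by $i$, held constant after her last signal. We write $\omega_i[m,m']$ for the maximum minus the minimum of $S_i$ on $[m,m']$.

### E. Our Results

Limits are taken as $n\to\infty$, with $\sigma$, $\sigma_0$, and $\varepsilon\in(0,1)$ fixed.

**Theorem II.1.** *Uniformly over all schedulers,*
$$\mathbb P\big[X>(1+\varepsilon)\sigma_0\sqrt{2n}\,\big]\to0 .$$
*Conversely, there is a scheduler that uses one edge per round and halts after $O(n^2)$ rounds in expectation, at which point, with probability tending to 1, every agent has mean at least $(1-\varepsilon)\sigma_0\sqrt{2n}$.*

**Theorem II.2.** *Under any oblivious scheduler, $\mathbb E\,[x_{t,i}^2+\sigma_{t,i}^2]\le\sigma_0^2$ for all $t,i$. Uniformly over such schedulers,*
$$\mathbb P\big[X>(1+\varepsilon)\sigma_0\sqrt{2\ln n}\,\big]\to0 .$$
*Some oblivious scheduler achieves $X\ge(1-\varepsilon)\sigma_0\sqrt{2\ln n}$ with probability tending to 1.*

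The scheduler of Theorem II.1 keeps the agents away from the truth while it works. The *truth-hearing assumption* of [2] limits this: each agent must hear agent $0$ at least once in any $\kappa$ consecutive rounds. Define
$$F(n,T)=T^{1/4}\sqrt{\ln\big(1+n/\sqrt T\big)} .$$

**Theorem II.3.** *Let $n\ge8$, $T\ge1$, and $\kappa\ge2$. Over schedulers with outdegrees at most $d\ge1$,*
$$\sup\mathbb E X_T=\Theta\big(\sigma_0F(n,T)\big).$$
*Over those that also satisfy the truth-hearing assumption,*
$$\sup\mathbb E X=\Theta\big(\sigma_0F(n,\kappa)\big).$$
*The implied constants depend only on $p$ and $d$.*

Since $F(n,T)=o(\sqrt n)$ when $T=o(n^2)$, the quadratic time in Theorem II.1 is optimal for bounded outdegree.

### F. Useful Record Inequalities

The increments of $S_i$ are conditionally centered Gaussians of variance at most $\nu$. The exponential maximal inequality gives, for $\omega=\omega_i[m,m+h]$ and $z\ge0$,
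$$\mathbb P\big[\omega\ge z\sqrt h\,\big]\le2e^{-cz^2},\qquad \mathbb E\big[\omega;\ \omega\ge z\sqrt h\,\big]\le C\sqrt h\,e^{-cz^2}. \tag{2}$$

Suppose that, after tick $k\ge1$, agent $i$ has mean $x$ and has heard $m$ signals, $N$ of them from the truth. Every speaker she heard had mean at most $R_{k-1}$. By (1), for any $\rho\ge R_{k-1}$,
$$(p+m)(\rho-x)\ge(p+N)\rho-S_i(m). \tag{3}$$
In particular, a record at tick $k$ requires $S_i(m)\ge(p+N)R_k$.

If she sets such a record and had heard $m'$ signals after an earlier tick $l$, then
$$(p+m)R_k\le(p+m')R_l+(m-m')R_k+S_i(m)-S_i(m'),$$
that is,
$$R_k-R_l\le\frac{S_i(m)-S_i(m')}{p+m'}. \tag{4}$$
Apply this to her last record with rank in $(m',m'']$, taking for $l$ the tick of her $m'$-th signal ($l=0$ if $m'=0$). We find that
$$\text{her records with rank in }(m',m'']\text{ gain at most }\ \frac{\omega_i[m',m'']}{p+m'}\ \text{ in total.} \tag{5}$$

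For $j\ge0$, let $\Gamma_{i,j}(u)$ be the total gain of her records that have rank in $(2^{j-1},2^j]$ and satisfy $(p+N)R_k\ge u$. By (5), it is at most $C2^{-j}\omega_i[0,2^j]$. By (3), it vanishes unless $\omega_i[0,2^j]\ge u$. Hence
$$\mathbb E\,\Gamma_{i,j}(u)\le C\,2^{-j/2}e^{-cu^2/2^j}. \tag{6}$$
For $u>0$, these bounds sum over $j$ to at most $C/u$. Since $R_\infty\le r+\sum_{i,j}\Gamma_{i,j}(pr)$ for every $r>0$, the choice $r=\sqrt n$ yields
$$\mathbb E R_\infty\le C\sqrt n. \tag{7}$$

## III. The Oblivious Dynamics

A network can return the same noise to an agent along many paths. We first show that, without adaptivity, the pull of the priors always compensates. By conditioning, we may assume that the graph sequence is fixed, so that all signals are jointly Gaussian and centered.

**Lemma III.1.** *Every signal has variance at most $1+1/p$, and any two distinct signals have covariance at most $1/p$. The mean of an agent of weight $P$ has variance at most $1/p-1/P$.*

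*Proof.* Assume that the claims about signals hold for the rounds before $t$. Let $x$ be a mean of the form (1), built from $m$ distinct signals of those rounds. Any signal $a$ of those rounds occurs at most once in the sum, so
$$\mathbb E\,xa\le\frac{m/p+1}{p+m}=\frac1p .$$
If $x'$ is also such a mean, built from $m'$ signals and possibly equal to $x$, it follows that
$$\mathbb E\,xx'\le\frac{m'}{p+m'}\cdot\frac1p=\frac1p-\frac1{p+m'} .$$
A signal of round $t$ is either such a mean $x'$ plus independent noise of variance $1+1/(p+m')$, or pure noise of variance at most $1$. This completes the induction. Taking $x=x'$ gives the last claim. $\square$

The first assertion of Theorem II.2 is immediate. For the second, let $\bar x_i(m)$ be the mean of agent $i$ after $m$ signals, for the values of $m$ that she reaches. By (1) and the lemma,
$$\mathbb E\,|\bar x_i(m+1)-\bar x_i(m)|\le C/(m+1).$$
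The maximum of $\bar x_i$ over a block $2^j\le m\le2^{j+1}$ therefore has expectation at most $C$. The maximum of centered, jointly Gaussian variables with variances at most $1/p$ exceeds its expectation by $u$ with probability at most $e^{-pu^2/2}$ [13, Thm. 5.8]. A union bound over $O(n\ln n)$ blocks shows that, with probability tending to 1,
$$\max_i\ \max_{m\le n^3}\bar x_i(m)\le(1+\varepsilon/2)\sqrt{2\ln n/p}.$$
By (6) with $u=0$, the records of rank above $n^3$ have expected total gain $O(n^{-1/2})$. The upper bound follows.

For the lower bound, we let a group of $K$ agents imitate one agent who learns from her own predictions, as in predictive resampling [14]. For $k=1,\dots,K-1$ in turn, agents $k+1,\dots,K$ hear one signal from agent $k$. At that moment, the speaker and the listeners hold the same belief, of weight $p+k-1$. The listeners' mean thus receives an independent centered increment of variance
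$$\frac{1+1/(p+k-1)}{(p+k)^2}=\frac1{p+k-1}-\frac1{p+k}.$$
Agent $K$ ends with a Gaussian mean of variance $1/p-1/(p+K-1)$, which shows that the last bound of the lemma is attained. Now take $K=\lceil\ln n\rceil$ and run $\lfloor n/K\rfloor$ disjoint groups. The largest of their independent final means is $(1+o(1))\sqrt{2\ln n/p}$ in probability. This proves Theorem II.2. $\square$

## IV. The Adaptive Dynamics

Inequality (7) already has the right order of magnitude. To find the constant, we cut the line into slices and count the inexperienced agents consumed in crossing each one.

**Lemma IV.1.** *Uniformly over all schedulers, $\mathbb P[R_\infty>(1+\varepsilon)\sqrt{2n/p}\,]\to0$.*

*Proof.* Take $n$ large and set
$$M=\lceil n^{0.5}\rceil,\quad D=n^{0.3},\quad w=n^{0.4},\quad Q=n^{0.92},\quad J=\big\lfloor(1+\varepsilon)\sqrt{2n/p}\,/w\big\rfloor .$$
An agent is *heavy* once she has heard $M$ signals. Let $\zeta$ be the first tick at which either a record gains more than $D$, or some agent $i$ hears her $m$-th signal with $m\le M$ and $S_i(m)>D$. By (2), and by (4) with $l=k-1$,
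$$\mathbb P[\zeta<\infty]\le2ne^{-cD^2/M}+2n\sum_{m\ge0}e^{-cD^2(p+m)^2}\to0. \tag{8}$$

Let $\tau_j$ be the first tick $k$ with $R_k\ge jw$. Let $B_j$ be the event that $\tau_{j+1}<\zeta$ and at most $Q$ agents become heavy during $(\tau_j,\tau_{j+1}]$. Define $Z_j$ as the number of these agents on $B_j$, and as $Q$ otherwise. Then $Z_j$ is $\mathcal F_{\tau_{j+1}}$-measurable. We claim that, uniformly in $1\le j<J$,
$$\mathbb E[Z_j\mid\mathcal F_{\tau_j}]\ge(1-o(1))\,pjw^2. \tag{9}$$

The claim implies the lemma. Indeed, the conditional means in (9) add up to at least $(1-o(1))(1+\varepsilon)^2n$. The sum $\sum_jZ_j$ differs from their total by a martingale of variance at most $JQ^2=O(n^{1.94})$. Thus $\sum_jZ_j>n$ with probability tending to 1. But if $\zeta=\infty$ and $\tau_J<\infty$, then $\sum_jZ_j\le n$, since an agent becomes heavy only once. By (8), $\mathbb P[\tau_J<\infty]\to0$.

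We turn to (9). If $\tau_j\ge\zeta$, then $Z_j=Q$, which suffices because $pjw^2=O(n^{0.9})$. Condition therefore on a history with $\tau_j<\zeta$. Put $r=jw$ and $g=pr-D\ge1$. For $k\ge\tau_j$, let
$$\rho_k=\max\{R_k,\ r+2D\},$$
and let $U_k$ be the number of agents who become heavy during $(\tau_j,k]$. By (3), if an agent has mean $x$ and weight $P\le p+M$ at some tick $l\le k+1$ with $l<\zeta$, then
$$P(\rho_k-x)\ge g. \tag{10}$$

With $s=1+1/M$ and $\beta=(1-e^{-M/2})/s=1-o(1)$, define
$$V(u,P)=\int_0^1e^{-\lambda u-\lambda^2sP/2}\,d\lambda .$$
This function is positive and decreasing in $u$, and $V(u,P)\le1/u$ for $u>0$. For $u\le0$ and $P\ge M$,
$$-\frac{\partial V}{\partial u}\ge\int_0^1\lambda e^{-\lambda^2sP/2}\,d\lambda\ge\frac\beta P. \tag{11}$$
Write $x_i,P_i$ for the mean and weight of agent $i$ after tick $k$. As long as $k<\zeta$ and $U_k\le Q$, let
$$Y_k=\beta(\rho_k-r-2D)+\sum_{i\text{ heavy}}V\big(P_i(\rho_k-x_i),P_i\big)+\frac{Q-U_k}{g}.$$
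Set $Y_k=0$ afterwards. We show that $Y_k$ is a nonnegative supermartingale.

Suppose that $k<\zeta$ and $U_k\le Q$. Let $\tilde Y\ge0$ be obtained from $Y_k$ by updating the means and weights of the agents who are already heavy, keeping $\rho_k$ and $U_k$ fixed. Let the signal $a$ of tick $k+1$ have conditional mean $y$ and variance $v$. For a heavy listener, the arguments of $V$ increase by $\rho_k-a$ and by $1$. In conditional expectation, the integrand is multiplied by
$$\exp\big\{-\lambda(\rho_k-y)+\lambda^2(v-s)/2\big\}.$$
This factor is at most $1$:

- If the speaker is the truth, or was heavy at the start of the round, then $v\le s$ and $y\le\rho_k$.
- Otherwise, let $P$ be her weight at the start of the round. Then $v-s\le1/P$, while $\rho_k-y\ge1/P$ by (10), and $\lambda\le1$.

Hence $\mathbb E[\tilde Y\mid\mathcal F_k]\le Y_k$.

Next we check that $Y_{k+1}\le\tilde Y$. We may assume that $k+1<\zeta$ and $U_{k+1}\le Q$. Suppose that $\Delta=\rho_{k+1}-\rho_k>0$. Then some agent has new mean $\rho_{k+1}$, and by (10) she was already heavy. Replacing $\rho_k$ by $\rho_{k+1}$ moves her first argument from $-P\Delta$ to $0$, where $P$ is her new weight. By (11), her term drops by at least $\beta\Delta$, which offsets the rise in the first term of $Y$. The other terms of the sum can only decrease. Finally, whether or not $\Delta>0$, each newly heavy agent adds at most $1/g$ to the sum, by (10). This is offset by the increase of $U_k$. So $Y_k$ is a supermartingale.

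At tick $\tau_j$, all means are at most $r+D$, so each heavy agent contributes at most $1/(MD)$. Thus $gY_{\tau_j}\le gn^{0.2}+Q$. Put $A=\beta g(w-2D)$. On $B_j$,
$$gY_{\tau_{j+1}}\ge A+Q-Z_j\ge(1+A/Q)(Q-Z_j),$$
while $Q-Z_j=0$ off $B_j$. Optional stopping gives
$$(1+A/Q)\,\mathbb E[Q-Z_j\mid\mathcal F_{\tau_j}]\le Q+gn^{0.2},$$
or equivalently,
$$\mathbb E[Z_j\mid\mathcal F_{\tau_j}]\ge\frac{A-gn^{0.2}}{1+A/Q}.$$
Since $A=(1-o(1))pjw^2=o(Q)$ and $gn^{0.2}=o(A)$, this proves (9). $\square$

For this bound to be tight, the scheduler must profit from nearly every new maximum of a listener's accumulated noise. It can do so by letting listener and speaker trade roles several times.

**Lemma IV.2.** *There is a scheduler that uses one edge per round, halts after $O(n^2)$ rounds in expectation, and leaves all means at or above $(1-\varepsilon)\sqrt{2n/p}$ with probability tending to 1.*

*Proof.* Fix a small $\eta\in(0,1/4)$. The constants $K,L,\ell_*$ will be chosen large, depending on $\eta$ and $p$. Implied constants may depend on all of them.

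We use one subroutine. An agent of mean $x$ and weight $P$ *catches up to $y$* by listening repeatedly to an agent of mean at least $y+\delta$, where $\delta>0$, until her own mean is at least $y$. During this process, the quantity $P(x-y)$ performs a random walk with iid steps $\xi$ of mean at least $\delta$ and variance at most $\nu$. Lorden's inequality [15] bounds the expected overshoot of such a walk over any level above its start by $\mathbb E\xi^2/\mathbb E\xi$. By Wald's identity, the expected duration is at most
$$\frac{P(y-x)^+}{\delta}+1+\frac{\nu}{\delta^2}. \tag{12}$$

*The schedule.* We maintain a *level* $\ell$ and a *leader* whose mean is at least $\ell$. To begin, agents $2,3,\dots$ in turn hear one signal from agent $1$, until one of them has mean at least $\ell_*$. She becomes the leader, and $\ell=\ell_*$. The trials are independent, with a fixed positive chance of success, so fewer than $\sqrt n$ are needed with probability tending to 1. If all fail, we halt.

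Each remaining agent then serves as the *recruit* in one stage. Let $\ell$ be the level at the start of the stage, and put $b=p\ell$ and $\ell_0=\ell$. Let $S(m)$ be the recruit's accumulated noise. For $k=1,\dots,K$:

1. The recruit listens to the leader until $S(m)\ge(1+k\eta)b$. Let $m_k$ be the first such $m$, possibly equal to $m_{k-1}$. If her weight is about to exceed $Lb^2$ before this happens, exit the loop.
2. Set
$$g_k=\frac{\eta b}{\max\{p+m_k,\ b^2/L\}},\qquad \ell_k=\ell_{k-1}+(1-\eta)g_k .$$
The leader catches up to $\ell_k$ by listening to the recruit.

Put $g_k=0$ for the iterations not completed, and let $G=\sum_kg_k$. The leader's mean is now at least $\ell+(1-\eta)G$. If $G>0$, the recruit catches up to $\ell+(1-2\eta)G$ by listening to the leader. This value becomes the new level, and she becomes the leader. If $G=0$, the level and the leader are unchanged. After the last stage, all other agents catch up to $(1-\eta)\ell$, one at a time, by listening to the leader.

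Step 2 needs justification. After $k$ completed iterations, and throughout the next listening period, the recruit's mean $x$ satisfies
$$(p+m)(x-\ell_k)\ge S(m)-(1+k\eta)b. \tag{13}$$
Indeed, equality holds for $k=m=0$. Each signal adds at least its noise to the left side, because the leader's mean is at least $\ell_k$. Replacing $\ell_{k-1}$ by $\ell_k$ subtracts at most $(p+m_k)g_k\le\eta b$. Now apply (13) with index $k-1$ at $m=m_k$. It gives $x\ge\ell_{k-1}+g_k$, so the subroutine applies in step 2 with $\delta=\eta g_k$.

*The distance traveled.* Condition on the history before a stage. We may generate the recruit's noises in step 1 as successive increments of a fresh Brownian motion $W$, over time intervals whose lengths are the required variances. These lengths lie in $[1,\nu]$. For the analysis, extend this sequence past the end of the loop with intervals of length $1$, so that every $m_k$ is defined. Then
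$$bg_k=\eta f\Big(\frac{p+m_k}{b^2}\Big),\qquad f(u)=\min\{1/u,L\}\,\mathbf 1[u\le L].$$

Let $\theta$ be the first time at which $W$ reaches $(1+k\eta)b+\sqrt b$. With probability tending to 1 as $b\to\infty$, the path stays above $(1+k\eta)b$ during $[\theta,\theta+\nu]$. In that case, $m_k\le\theta+1$. By the reflection principle, $\theta/b^2$ is distributed as $(1+k\eta+b^{-1/2})^2/Z^2$, with $Z$ standard normal. Since $f$ is bounded, nonincreasing, and continuous except at one point,
$$\mathbb E\,bg_k\ge\eta\,\mathbb Ef\big((1+k\eta)^2/Z^2\big)-o(1)$$
as $b\to\infty$, uniformly over the history. As $L\to\infty$, the main term increases to $\eta/(1+k\eta)^2$. Moreover,
$$\sum_{k\ge1}\frac{\eta}{(1+k\eta)^2}\ge\frac1{1+\eta}>1-\eta .$$
We may therefore choose $K$, then $L$, then $\ell_*$, so that $bG$ has conditional expectation at least $1-\eta$ in every stage.

A stage increases $\ell^2$ by at least $2(1-2\eta)\ell G=(2/p)(1-2\eta)\,bG$, and $0\le bG\le K\eta L$. By Chebyshev's inequality for martingales, the final level satisfies
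$$\ell^2\ge(1-2\eta)(1-\eta)\frac{2n}{p}-o(n)$$
with probability tending to 1. For small $\eta$, this gives the stated distance.

*The duration.* Each stage adds $O(1)$ to $\ell^2$, so $b^2=O(n)$ throughout. Step 1 thus takes $O(n)$ rounds per stage.

Every nonzero $g_k$ is at least $\eta/(Lb)$. When the recruit catches up at the end of her stage, we therefore have $1/\delta=1/(\eta G)=O(b)$. By (13), $P(y-x)^+$ is at most $O(b)+\max_{m\le Lb^2}|S(m)|$, which has expectation $O(b)$. By (12), this catch-up takes $O(n)$ expected rounds.

An agent performs step 2 as leader at most $K$ times in her life, since she is replaced after the first stage in which she does so. Each time, $y-x\le g_k$ and $\delta=\eta g_k$. By (12), her weight $P$ becomes at most $(1+1/\eta)P+O(n)$ in conditional expectation. Every agent thus has expected weight $O(n)$ when the stages end.

All speakers have nonnegative means, so an agent $i$ who has heard $m$ signals has $Px\ge S_i(m)$. Her final catch-up has $\delta=\eta\ell$ and takes $O(P+|S_i(m)|+1)$ rounds in conditional expectation. As $\mathbb ES_i(m)^2\le\nu\,\mathbb Em$, this is $O(n)$ on average. Summing over the agents completes the proof. $\square$

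Lemmas IV.1 and IV.2 together prove Theorem II.1. $\square$

## V. The Truth-Hearing Dynamics

Far from the truth, an agent needs many signals to overcome her prior, and by then she moves slowly. This imposes a speed limit. By (3), every signal from the truth acts as an extra unit of prior weight and tightens the limit. In this section, constants may also depend on $d$.

**Lemma V.1.** *Assume outdegrees at most $d$. Fix a period made of $q\le n$ consecutive windows of $h$ rounds each. Suppose that, at its start, the number $N$ of truth signals heard by any agent satisfies $p+N\ge w$, for a given $w>0$. Then the records of the period have expected total gain at most*
$$C\sqrt{\ln(2n/q)}\,\Big(\frac{\sqrt h}{w}+\frac q{\sqrt h}\Big).$$

*Proof.* An agent hears at most $H=dh$ signals per window. Let $z\ge1$, and consider first the records of rank at most $2H$. Those with $R_k\le z\sqrt H/w$ gain at most $z\sqrt H/w$ in total. By (6), the others have expected total gain at most
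$$Cn\sum_{2^j<4H}2^{-j/2}e^{-cz^2H/2^j}\le\frac{Cn}{\sqrt H}\,e^{-cz^2}.$$

Any remaining record of agent $i$ has rank in $\big((b+1)H,(b+2)H\big]$ for some integer $b\ge1$. Put
$$\Omega_{i,b}=\frac{\omega_i[bH,(b+2)H]}{bH},$$
and call the record *ordinary* if $\Omega_{i,b}\le z/\sqrt H$.

Consider the last ordinary record of a window. Its holder had heard at least $bH$ signals when the window began. By (4), the total gain from the start of the window through that record is at most $z/\sqrt H$. Ordinary records thus gain at most $qz/\sqrt H$ over the period. By (5) and (2), the rest have expected total gain at most
$$\sum_{i,b}\mathbb E\big[\Omega_{i,b};\ \Omega_{i,b}>z/\sqrt H\,\big]\le\frac{Cn}{\sqrt H}\sum_{b\ge1}e^{-cz^2b^2}\le\frac{Cn}{\sqrt H}\,e^{-cz^2}.$$
Take $z$ to be a large constant times $\sqrt{\ln(2n/q)}$, so that $ne^{-cz^2}\le q$, and add the four bounds. $\square$

We deduce the upper bounds of Theorem II.3. Let $q=\lceil\sqrt T\rceil$. If $q>n$, then $F(n,T)^2\ge n\ln2$ and (7) suffices. Otherwise, the lemma with $h=q$ and $w=p$ bounds the expected gain over the first $q^2$ rounds by
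$$C\sqrt{q\ln(2n/q)}\le CF(n,T).$$

Under the truth-hearing assumption, let $q=\lceil\sqrt\kappa\rceil$. Again we may assume that $q\le n$, and the first $q^2$ rounds contribute at most $CF(n,\kappa)$. For $j\ge0$, every agent has heard the truth at least $2^j$ times before round $2^jq^2$. Apply the lemma to the rounds in $[2^jq^2,2^{j+1}q^2)$, with $h=2^jq$ and $w=2^j$. Their expected gain is at most $C2^{-j/2}F(n,\kappa)$. Summing over $j$ gives $\mathbb EX\le CF(n,\kappa)$.

It remains to exhibit a scheduler that matches these bounds. We use a tournament of outdegree one. Put
$$m=\min\big\{\lfloor\sqrt T\rfloor,\ \lfloor n/8\rfloor\big\},\qquad s=\big\lfloor\sqrt{n/(2m)}\big\rfloor\ge2 .$$
Form generations $0,\dots,m$, each made of $s$ teams of $s$ agents. This requires $(m+1)s^2\le n$ agents. Declare any team of generation $0$ its winner. For $k=1,\dots,m$ in turn, all members of the $j$-th team of generation $k$ listen for $m$ rounds to the $j$-th member of the previous winning team. The $s$ teams listen simultaneously. Teammates hear the same signals and so hold the same belief. The team with the largest mean wins.

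Let $e_k$ be the expected mean of the winners of generation $k$. The $s$ speakers share one belief, and the teams' total noises are independent centered Gaussians with a common variance of at least $m$. Their maximum has expectation at least $c\sqrt{m\ln s}$, so
$$e_k\ge\frac{m\,e_{k-1}+c\sqrt{m\ln s}}{p+m},\qquad e_0=0 .$$
Using $(1+p/m)^m\ge1+p$, we obtain
$$e_m\ge\frac{c\sqrt{m\ln s}}{p}\Big(1-(1+p/m)^{-m}\Big)\ge\frac{c\sqrt{m\ln s}}{1+p}.$$
The tournament lasts $m^2\le T$ rounds, and $m\ln s\ge cF(n,T)^2$. Hence $\mathbb EX_T\ge cF(n,T)$.

Finally, run the tournament with $T=\kappa-1$, and let everyone hear the truth at rounds $\kappa-1,2\kappa-1,\dots$. The truth-hearing assumption holds, and the expected peak error is at least $cF(n,\kappa)$. This completes the proof of Theorem II.3. $\square$
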